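# Exact Non-Convex Optimization through Arbitrary Monotone Link Nonlinearities over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking is often run over links that quantize or clip what they carry. This paper determines when its continuous-time form remains exact. For weight-balanced time-varying networks with monotone links, possibly discontinuous and different from one another, we prove that one integral condition on the cuts is necessary and sufficient for uniform exponential convergence on Polyak–Łojasiewicz problems. The same condition gives an $O(1/t)$ stationarity rate on general smooth problems. A sector bound does not imply the condition, and an earlier claim of exact convergence under logarithmic quantization is false. We then show that a common periodic dither enforces the condition for every non-constant, non-decreasing nonlinearity. Exact global convergence is therefore possible under logarithmic, uniform and one-bit quantization, dead zones and clipping, with a constant step-rate and no encoder memory.

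**Index Terms:** Distributed algorithm, non-convex optimization, quantization, dither, switching networks.

## 1 Introduction

In distributed learning and estimation, the nodes of a network minimize the average of their private costs by exchanging signals with their neighbors. The costs may be non-convex, the links may fail, and the signals may be distorted in transit. These difficulties interact. The usual remedy for distortion is to keep a synchronized copy of each neighbor's state, and such copies are hard to maintain when the neighbors change. It is therefore natural to ask which memoryless distortions are compatible with exact optimization.

*Literature review:* Over ideal links, gradient tracking (GT) on time-varying networks is analyzed in [4]–[6], and a related continuous-time method in [7]. Doostmohammadian, Gabidullina and Rabiee [1] insert a nonlinearity into the links of continuous-time GT. Their main theorem asserts exact convergence for every odd, monotone, sector-bounded nonlinearity. It assumes that the network is weight-balanced (WB) and strongly connected at all times, and that the sum of the local Hessians is positive definite. Related statements appear in [2], [3]. Uniform quantization is left open in [1].

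Exact non-convex methods with compressed messages are given in [8]–[11]; the recent framework [11] includes one-bit and saturating quantizers. These methods use fixed graphs and encoders with memory. A dynamic encoder is also used over switching graphs in [12].

Without memory, quantized consensus is known to stall inside a quantization cell [13], [14]. For linear consensus, exponential convergence is governed by integral connectivity [15], [16]. Dither is a classical way to smooth a nonlinearity [20]. Independent random dither is used for consensus in [21], and shared rounding noise for decentralized learning in [22]. Our proofs adapt the sorted-state Lyapunov functions of [17], the gap counting of [18], and the $\ell^1$ contraction of monotone schemes [19].

*Contributions:* We replace the main theorem of [1] by the following results.

1. We give a necessary and sufficient condition for uniform exponential convergence (Theorems 1 and 2). It requires no oddness, continuity, upper sector bound or instantaneous connectivity. The Hessian assumption is replaced by the Polyak–Łojasiewicz (PL) inequality, and nothing of this kind is needed for stationarity. The admissible step-rate is polynomial in the network size $n$ and the dimension $p$, while that of [1] is exponentially small in $np$.
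2. With a common dither, the condition holds for every non-constant, non-decreasing nonlinearity (Theorem 3). The dither need be neither fast nor vanishing. This settles the uniform quantization question of [1].
3. Without dither, we give a counterexample to the theorem of [1] and prove a corrected version (Theorem 4 and Corollary 1).

To our knowledge, no earlier work gives such a characterization, or exact memoryless convergence for this class of links. As in [1], time is continuous. We make no claim about bit rates, so the discrete-time communication bounds of [8]–[11] are complementary to our results.

*Paper organization:* Section 2 states the problem and the link model, and Section 3 gives the algorithm. Section 4 contains the proofs, Section 5 works out examples, and Section 6 concludes.

*Notations:* The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Scalar maps act on vectors coordinatewise. A *cut* is a non-empty proper subset of $\{1,\dots,n\}$. For $v=(v_1;\dots;v_n)\in\mathbb R^{np}$, let $\bar v=\frac1n\sum_i v_i$ and
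$$\Phi(v)=\sum_{i<j}\|v_i-v_j\|_1 .$$
For $p=1$, let $\operatorname{osc}v=\max_i v_i-\min_i v_i$. We will use
$$\sum_i\|v_i-\bar v\|_1\le\tfrac2n\Phi(v),\qquad \Phi(v)\le(n-1)\|v\|_1,\qquad \Phi(v)\le\tfrac{n^2}{4}\operatorname{osc}v\quad(p=1).\tag{1}$$
The last bound holds because the $k$th gap between sorted entries is counted $k(n-k)$ times. Differential relations hold almost everywhere (a.e.).

## 2 Optimization Problem Formulation

A network of $n\ge2$ nodes solves
$$\min_{x\in\mathbb R^p}F(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where only node $i$ knows $f_i$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$.

We write $\ell=\sqrt p\,L$. For exponential rates we use the PL inequality, with $0<\mu\le L$:
$$\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*)\quad\text{for all }x.\tag{2}$$

**Remark 1.** The uniform version of the Hessian assumption of [1] is that $f_i\in C^2$ and
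$$\tfrac1n\textstyle\sum_i\nabla^2f_i(x_i)\succeq\mu I\quad\text{for all }x_1,\dots,x_n.\tag{3}$$
This makes $F$ strongly convex, so it implies (2). Under (2), $F$ may be non-convex and may have many minimizers.

The link from $j$ to $i$ is described by a map $h_{ij}(t,a)$, for $t\ge0$ and $a\in\mathbb R$, which combines its weight and its distortion. An absent link has the zero map, and $h_{ii}=0$.

**Assumption 2.** Each $h_{ij}(t,a)$ is non-decreasing in $a$ and locally integrable in $t$. The network is balanced: $\sum_jh_{ij}(t,a)=\sum_jh_{ji}(t,a)$ for all $i,t,a$.

Values at jumps will not affect solutions, so we take all monotone maps to be left-continuous. The model of [1] is $h_{ij}(t,a)=w_{ij}(t)h(a)$ with WB weights, meaning $\sum_jw_{ij}=\sum_jw_{ji}$. Another instance is an undirected network with a different map $h_{ij}=h_{ji}$ on each edge.

For a cut $S$, define
$$H_S(t,a)=\sum_{i\in S,\,j\notin S}h_{ij}(t,a)=\sum_{i\in S,\,j\notin S}h_{ji}(t,a).$$
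The two sums agree by balance.

**Definition 1.** For $T,\beta>0$, the network is *$(T,\beta)$-resolving* if
$$\int_t^{t+T}\big[H_S(s,a)-H_S(s,b)\big]\,ds\ \ge\ \beta\,(a-b)\tag{4}$$
for all $t\ge0$, all cuts $S$ and all $a>b$.

In words, every cut must distinguish any two values during every window of length $T$. No single link and no single instant has to do so.

When weights and distortion are given separately, we use the following connectivity condition.

**Assumption 3.** The weights $w_{ij}(t)\ge0$ are bounded, measurable and WB. There are $c,\tau,T>0$ such that, for every cut $S$, every interval of length $T$ contains an interval of length $\tau$ on which $\sum_{i\in S,j\notin S}w_{ij}\ge c$.

Arbitrary switching among finitely many strongly connected WB graphs, as in [1], satisfies this with any $T=\tau$. So does uniformly jointly connected switching with a dwell time among finitely many WB graphs, for suitable $T$ and $\tau$.

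## 3 The Proposed Algorithm over Switching Networks

We study the dynamics
$$\begin{aligned}\dot x_i&=-\sum_j\big[h_{ij}(t,x_i)-h_{ij}(t,x_j)\big]-\eta y_i,\\ \dot z_i&=-\sum_j\big[h_{ij}(t,y_i)-h_{ij}(t,y_j)\big],\qquad y_i=z_i+\nabla f_i(x_i),\end{aligned}\tag{5}$$
always started at a time $t_0\ge0$ with $\sum_iz_i(t_0)=0$. In the variables $(x,y)$, and with $h_{ij}=w_{ij}h$, these are the equations of [1]. Balance gives
$$\dot{\bar x}=-\eta\bar y,\qquad\bar y=\tfrac1n\textstyle\sum_i\nabla f_i(x_i).\tag{6}$$
The initialization $y(t_0)=0$ of [1] yields (6) only if the initial gradients sum to zero, so we do not use it.

Correcting the initialization is not enough. Suppose that $h$ is constant on an open interval $I$. Take a non-constant vector $m\in I^n$ and the scalar costs
$$f_i(x)=\tfrac12(x-m_i)^2.\tag{7}$$
Then $x=m$, $y=z=0$ is a non-optimal equilibrium, for every $\eta$ and all weights. The logarithmic quantizer
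$$h(a)=\operatorname{sgn}(a)\exp\!\big(\rho\operatorname{round}(\rho^{-1}\ln|a|)\big)\tag{8}$$
is constant on $(e^{-\rho/2},e^{\rho/2})$. Hence [1, Theorem 2] fails as stated. The same equilibrium occurs in [3].

To remove such equilibria, the nodes modulate their signals with a common phase $s(t)=(t/\tau)\bmod1$. This gives the link maps
$$h_{ij}(t,a)=w_{ij}(t)\,\tilde h(s(t),a).\tag{9}$$
For a non-decreasing physical nonlinearity $h$, we use one of three choices of $\tilde h$. Each comes with a constant $\nu>0$.

* **(D1) Sector-bounded links.** If $0<\kappa\le h(a)/a\le\mathcal K$ for $a\ne0$, choose $q>\mathcal K/\kappa$ and set
$$\tilde h(s,a)=h(q^sa),\qquad\nu=(q\kappa-\mathcal K)/\ln q .$$
For the quantizer (8), one may instead take $q=e^\rho$ and $\nu=1$.
* **(D2) Uniform quantizers and dead zones.** If $h(a+\delta)-h(a)\ge\nu\delta$ for all $a$ and some $\delta>0$, set $\tilde h(s,a)=h(a+\delta s)$.
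* **(D3) Any non-constant $h$.** Let $\psi=\arctan\circ\,h$ and $d(s)=-\cot(\pi s)$. Set $\tilde h(0,\cdot)=0$ and
$$\tilde h(s,a)=d'(s)\big[\psi(a+d(s))-\psi(d(s))\big],\qquad\nu=\psi(+\infty)-\psi(-\infty).$$

In (D3), the sender adds $d(s)$, and the receiver applies $\arctan$ and the gain $d'(s)$. The term $\psi(d(s))$ cancels in (5) and is never computed. As in [1], each node also passes its own signal through $h$.

> **Algorithm 1: Dithered GT at node $i$.**
>
> **Given:** $f_i$, the weights, $\eta$, $\tau$, and one of (D1)–(D3).
>
> **Initialization:** any $x_i$, and $z_i=0$.
>
> **At each time $t$:**
> 1. Compute $y_i=z_i+\nabla f_i(x_i)$.
> 2. Modulate $x_i$ and $y_i$ with the phase $s(t)$, and transmit them.
> 3. Update $x_i$ and $z_i$ by (5) and (9).

Since the links may be discontinuous, solutions are convexified in the manner of Filippov. A *tagged number* is a pair $\hat a=(a,\vartheta)\in\mathbb R\times[0,1]$, and we set
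$$h_{ij}(t,\hat a)=(1-\vartheta)h_{ij}(t,a)+\vartheta h_{ij}(t,a+).$$
We order tagged numbers lexicographically and identify $a$ with $(a,0)$. Monotonicity and balance extend to tagged numbers. A *solution* is a locally absolutely continuous pair $(x,z)$ that satisfies (5) a.e., with a measurable tag attached to each coordinate of each $x_i$ and $y_i$.

The set of possible velocities is non-empty, compact and convex. It is measurable in $t$, upper semicontinuous in the state, and locally integrably bounded on bounded sets. Under these conditions, solutions exist and can be continued while they remain bounded [23, §5]. We do not need uniqueness.

## 4 Sorting-based Proof of Convergence

Both $x$ and $y$ obey an equation of the form
$$\dot v=-Q(t,\hat v)+u,\qquad Q_i(t,\hat v)=\sum_j\big[h_{ji}(t,\hat v_i)-h_{ij}(t,\hat v_j)\big],\tag{10}$$
where balance was used to rewrite the coupling. For $x$, the input is $u=-\eta y$. For $y$, it is $u=\dot g$, where $g_i=\nabla f_i(x_i)$.

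We first prove two lemmas about (10), under Assumption 2 and for locally integrable $u$. The first shows that the decrease of $\Phi$ pays for all motion caused by the links. This is why no upper bound on their slopes is needed.

**Lemma 1.** *There is a locally integrable function $D$ such that*
$$\|Q(t,\hat v)\|_1\le D,\qquad\tfrac{d}{dt}\Phi(v)\le-D+\Phi(u).\tag{11}$$
*If the network is $(T,\beta)$-resolving, then*
$$\Phi(v(t+T))\le(1-4\lambda)\Phi(v(t))+n\int_t^{t+T}\|u\|_1,\qquad\lambda:=\frac{2\beta}{(1+2\beta)n^2}<\frac14 .\tag{12}$$

*Proof.* The claims add over coordinates, so let $p=1$. At each time, choose a permutation $\pi$ with $\hat v_{\pi(1)}\ge\dots\ge\hat v_{\pi(n)}$, breaking ties by index. Let $S_k=\{\pi(1),\dots,\pi(k)\}$ and $\phi_k=\sum_{i\in S_k}Q_i$, so that $\phi_0=\phi_n=0$. The terms internal to $S_k$ cancel. For $0<k<n$, monotonicity therefore gives
$$\phi_k=\sum_{i\in S_k,\,j\notin S_k}\big[h_{ji}(t,\hat v_i)-h_{ij}(t,\hat v_j)\big]\ge H_{S_k}(t,\hat v_{\pi(k)})-H_{S_k}(t,\hat v_{\pi(k+1)})\ge0.\tag{13}$$
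Set $D=2\sum_k\phi_k$. Since $Q_{\pi(k)}=\phi_k-\phi_{k-1}$, we have $\|Q\|_1\le D$.

Every $\xi\in\mathbb R^n$ satisfies $\Phi(\xi)\ge\sum_k(n+1-2k)\xi_{\pi(k)}$, with equality if $\pi$ sorts $\xi$. Fix a time at which $v$ and $\Phi(v)$ are differentiable, and freeze $\pi$. Along $v$, the difference of the two sides has a minimum at that time, so their derivatives agree. Summation by parts gives
$$\tfrac{d}{dt}\Phi(v)=\sum_k(n+1-2k)\big(\phi_{k-1}-\phi_k+u_{\pi(k)}\big)\le-D+\Phi(u).$$

For (12), let $M$ and $U$ be the integrals of $D$ and $\|u\|_1$ over $[t,t+T]$. On this window, the ranges of $v_1,\dots,v_n$ are closed intervals of total length at most $M+U$. Remove them from $[\min_iv_i(t),\max_iv_i(t)]$. What remains is a finite union of disjoint open intervals, of total length at least $\operatorname{osc}v(t)-M-U$.

Each remaining interval $(b,a)$ defines a cut $S$: throughout the window, the nodes of $S$ stay at or above $a$ and the others stay at or below $b$. Thus $S_k=S$ throughout, where $k=|S|$. Apply (13) and (4) to two points inside $(b,a)$, and let them tend to the endpoints. This gives $\int\phi_k\ge\beta(a-b)$. Different intervals have different $k$, so
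$$M\ge2\beta\,(\operatorname{osc}v(t)-M-U).$$
By (1), it follows that $M\ge4\lambda\Phi(v(t))-U$. Integrating (11) gives $\Phi(v(t+T))\le\Phi(v(t))-M+(n-1)U$, and (12) follows. ∎

**Lemma 2.** *Let $p=1$ and $m\in\mathbb R^n$. For a.e. $t$, there is $\sigma\in[-1,1]^n$ with $\sigma^\top(v-m)=\|v-m\|_1$ and*
$$\tfrac{d}{dt}\|v-m\|_1\le\|Q(t,m)\|_1+\sigma^\top u .$$

*Proof.* Let $\sigma_i$ be $1$, $0$ or $-1$ according as $\hat v_i$ is above, equal to or below $m_i$. Since $\dot v_i=0$ a.e. on $\{v_i=m_i\}$, the left side equals $\sigma^\top\dot v$ a.e. Put $\chi_{ij}=h_{ij}(t,\hat v_j)-h_{ij}(t,m_j)$. Monotonicity gives $\sigma_j\chi_{ij}=|\chi_{ij}|$. Therefore
$$\sigma^\top\big(Q(t,\hat v)-Q(t,m)\big)=\sum_{i,j}(\sigma_j-\sigma_i)\chi_{ij}\ge0,$$
and the claim follows from (10). ∎

We now return to (5). Write $X=\Phi(x)$ and $Y=\Phi(y)$, and let $D_x,D_y$ be the corresponding functions of Lemma 1. We measure disagreement by
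$$Z=\frac{Y+2n\ell X}{n^3\sqrt p}.$$
When $F$ has minimizers, $\mathcal E(t)$ denotes the distance from $(x(t),y(t))$ to the set $\{(\mathbf 1\otimes x^*,0):F(x^*)=F^*\}$.

**Theorem 1 (sufficiency).** *Let Assumptions 1 and 2 hold, let the network be $(T,\beta)$-resolving, and let*
$$0<\eta\le\bar\eta:=\frac{\lambda}{8n\ell T}=\frac{\beta}{4(1+2\beta)\,n^3\sqrt p\,LT}.$$
*Then every solution of (5) extends to $[t_0,\infty)$ and has the following properties.*

*(a) We have $x_i-\bar x\to0$, $y_i\to0$ and $\nabla F(\bar x)\to0$. Moreover,*
$$\int_{t_0}^\infty\big(\|\nabla F(\bar x)\|^2+Z^2\big)\,dt\le\frac2\eta\big(F(\bar x(t_0))-F^*\big)+\frac{4T}\lambda Z(t_0)^2 .$$
*In particular, the time average of the integrand is $O(1/t)$.*

*(b) If (2) holds, then $F$ has a minimizer $x^*$ such that*
$$\|x(t)-\mathbf 1\otimes x^*\|+\|y(t)\|\le Ce^{-\eta\mu(t-t_0)/3}\,\mathcal E(t_0),\tag{14}$$
*where $C$ depends only on $n,p,L,\mu,T,\beta,\eta$.*

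*Proof.* **Step 1: basic bounds.** From (1) and (6),
$$\|\bar y-\nabla F(\bar x)\|\le\tfrac{2L}{n^2}X\le Z,\qquad\|y\|_1\le n\sqrt p\,\big(2nZ+\|\bar y\|\big).\tag{15}$$
Also $\|\dot g\|_1\le\ell\|\dot x\|_1\le\ell(D_x+\eta\|y\|_1)$. So (11) and (1) give
$$\dot X\le-D_x+(n-1)\eta\|y\|_1,\qquad\dot Y\le(n-1)\ell\,(D_x+\eta\|y\|_1).$$
Combining these with (15) yields
$$\dot Z\le2\ell\eta\,\big(2nZ+\|\bar y\|\big).\tag{16}$$
Since $\|\bar y\|\le Z+\|\nabla F(0)\|+L\|\bar x\|$, Grönwall's inequality for $Z+\|\bar x\|$ excludes blow-up. This step holds for every $\eta>0$ and does not use (4).

**Step 2: disagreement over one window.** Let $t_k=t_0+kT$. A subscript $k$ on a function of time denotes its value at $t_k$, and integrals are over $[t_k,t_{k+1}]$. Let $Z_k^{\max}$ be the maximum of $Z$ on this window, and define
$$B_k^2=\tfrac1T\int\|\bar y\|^2,\qquad M=\int D_x,\qquad N=\eta\int\|y\|_1 .$$
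Lemma 1 gives
$$\begin{aligned}Y_{k+1}&\le(1-4\lambda)Y_k+n\ell(M+N),\\X_{k+1}&\le(1-4\lambda)X_k+nN,\\X_{k+1}&\le X_k-M+nN.\end{aligned}$$
Add these with weights $1,n\ell,n\ell$. The term $M$ cancels, and the coefficient of $N$ is at most $3n^2\ell$. With (15) and (16), we obtain
$$Z_{k+1}\le(1-2\lambda)Z_k+E,\qquad Z_k^{\max}\le Z_k+E,\qquad E:=3\ell\eta\int\big(2nZ+\|\bar y\|\big).$$
Since $\eta\le\bar\eta$ and $n\ge2$, we have $E\le\frac{3\lambda}4(Z_k+E)+\frac{3\lambda}{16}B_k$. As $\lambda<\frac14$, this gives $E\le\lambda(Z_k+\frac14B_k)$. Hence
$$Z_{k+1}\le(1-\lambda)Z_k+\tfrac\lambda4B_k,\qquad Z_k^{\max}\le\tfrac54Z_k+\tfrac1{16}B_k .$$
By convexity of the square and the Cauchy–Schwarz inequality,
$$Z_{k+1}^2\le(1-\lambda)Z_k^2+\tfrac\lambda{16}B_k^2,\qquad(Z_k^{\max})^2\le2Z_k^2+\tfrac14B_k^2.\tag{17}$$
Put $G_k=Z_k^2+\frac14B_k^2$. Then $Z_{k+1}^2\le G_k$ and $(Z_k^{\max})^2\le2G_k$.

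**Step 3: descent.** Let $\Delta=F(\bar x)-F^*$. By (6) and (15),
$$\dot\Delta=-\eta\nabla F(\bar x)^\top\bar y\le-\tfrac\eta2\big(\|\nabla F(\bar x)\|^2+\|\bar y\|^2-Z^2\big).\tag{18}$$
Set $V_k=\Delta_k+\frac{2\eta T}\lambda Z_k^2$. Integrating (18) and using (17) gives
$$V_{k+1}\le V_k-\tfrac\eta2\int\|\nabla F(\bar x)\|^2-\eta TG_k.\tag{19}$$
Since $\int Z^2\le2TG_k$, summing (19) proves the bound in (a). It also gives $G_k\to0$, so $Z\to0$ and $B_k\to0$.

On the $k$th window, $\nabla F(\bar x)$ varies by at most $L\eta TB_k$, and its square integral tends to zero. Thus $\nabla F(\bar x)\to0$, and (15) gives $y\to0$.

**Step 4: the PL case.** Let $\epsilon=\eta\mu T\le\lambda/16$. By (18), $\Delta\ge\Delta_{k+1}-\eta TG_k$ throughout the $k$th window. So (2) gives
$$\tfrac\eta2\int\|\nabla F(\bar x)\|^2\ge\epsilon(\Delta_{k+1}-\eta TG_k)\ge\epsilon V_{k+1}-\epsilon\big(1+\tfrac2\lambda\big)\eta TG_k .$$
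Since $\epsilon(1+2/\lambda)\le1$, inequality (19) yields $(1+\epsilon)V_{k+1}\le V_k$. Therefore
$$\eta TG_k\le V_k\le e^{-2\epsilon k/3}V_0 .$$
Thus $Z_k^{\max}$ and $B_k$ are at most a constant times $e^{-\epsilon k/3}\sqrt{V_0}$.

The path of $\bar x$ over the $k$th window has length at most $\eta TB_k$. So $\bar x$ converges at the same rate to a point $x^*$, and $F(x^*)=F^*$ because $\Delta_k\to0$. Also $\|\bar y\|\le Z+L\|\bar x-x^*\|$. Finally, $V_0$ is at most a constant times $\mathcal E(t_0)^2$. Indeed, $\Delta\le\frac L2\|\bar x-x^\circ\|^2$ for every minimizer $x^\circ$, and $Z$ is a seminorm of $(x,y)$ that vanishes at consensus. This proves (14). ∎

The converse shows that (4) is needed even for averaging, whatever the step-rate.

**Theorem 2 (characterization).** *Under Assumption 2, the following are equivalent.*

*(i) The network is $(T,\beta)$-resolving for some $T,\beta>0$.*

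*(ii) For all $p,L,\mu$, there are $\eta,C,r>0$ such that $\mathcal E(t)\le Ce^{-r(t-t_0)}\mathcal E(t_0)$ for all costs satisfying Assumption 1 and (2), all $t\ge t_0\ge0$, and all solutions.*

*(iii) There are $\eta,T>0$ such that, for all $t_0\ge0$ and $m\in\mathbb R^n$, some solution for the costs (7) with $x(t_0)=m$ and $z(t_0)=0$ satisfies $\operatorname{osc}x(t_0+T)\le\frac12\operatorname{osc}m$.*

*Proof.* Theorem 1 shows that (i) implies (ii). For the data in (iii), we have $\mathcal E(t_0)\le\sqrt n\operatorname{osc}m$ and $\operatorname{osc}x\le2\mathcal E$. So (ii) implies (iii).

Assume (iii). Fix $t_0$, a cut $S$ and $a>b$, and let $J$ be the integral in (4) over $[t_0,t_0+T]$. Take $m_i=a$ on $S$ and $m_i=b$ elsewhere. Then $\|Q(t,m)\|_1=2[H_S(t,a)-H_S(t,b)]$. Along the solution given by (iii), for $t_0\le t\le t_0+T$, set
$$N(t)=\eta\int_{t_0}^t\|y\|_1,\qquad P(t)=2J+N(t).$$
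Lemma 2 gives $\|x(t)-m\|_1\le P(t)$. By (11) and (1),
$$\int_{t_0}^tD_x\le\Phi(m)-\Phi(x(t))+(n-1)N\le(n-1)(P+N).$$
Now apply Lemma 2 to $y$, with center $0$ and input $\dot g=\dot x$. Since $Q(t,0)=0$ and $y(t_0)=0$,
$$\|y(t)\|_1\le\int_{t_0}^t\|\dot x\|_1\le\int_{t_0}^tD_x+N\le2nP .$$
Thus $\dot P\le2n\eta P$, and so
$$\tfrac12(a-b)\le\operatorname{osc}m-\operatorname{osc}x(t_0+T)\le\|x(t_0+T)-m\|_1\le2Je^{2n\eta T}.$$
Hence (4) holds with $\beta=\frac14e^{-2n\eta T}$. ∎

**Remark 2.** For $h_{ij}=w_{ij}h$ under Assumption 3, condition (i) says that the slopes of *all* chords of $h$ have a positive lower bound. A sector bound controls only the chords through the origin. The dither (D1) converts the second property into the first, on average over a period.

**Theorem 3 (every non-constant monotone link).** *Let Assumptions 1 and 3 hold, and let $h:\mathbb R\to\mathbb R$ be non-decreasing and non-constant. Run Algorithm 1 with (D3), or with (D1) or (D2) where they apply. Then the network (9) is $(T,c\tau\nu)$-resolving. Consequently, all conclusions of Theorem 1 hold, from every initial state, whenever*
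$$0<\eta\le\frac{c\tau\nu}{4(1+2c\tau\nu)\,n^3\sqrt p\,LT}.$$

*Proof.* Let $\bar h(a)=\int_0^1\tilde h(s,a)\,ds$. We show that $\bar h$ is locally Lipschitz with $\bar h'\ge\nu$ a.e.

For (D1), the substitution $u=q^sa$ gives
$$\bar h(a)=\frac1{\ln q}\int_a^{qa}\frac{h(u)}u\,du,\qquad\bar h'(a)=\frac{h(qa)-h(a)}{a\ln q}\ge\frac{q\kappa-\mathcal K}{\ln q}.$$
For (8) with $q=e^\rho$, we have $h(qa)=qh(a)$ and $h(a)/a\ge e^{-\rho/2}$. So $\bar h'\ge2\sinh(\rho/2)/\rho\ge1$.

For (D2), $\bar h(a)=\delta^{-1}\int_a^{a+\delta}h$, so $\bar h'(a)=(h(a+\delta)-h(a))/\delta\ge\nu$.

For (D3), the integrand has a constant sign for each $a$. The substitution $u=d(s)$ gives
$$\bar h(a)=\int_{\mathbb R}\big[\psi(a+u)-\psi(u)\big]du=\lim_{R\to\infty}\Big(\int_R^{R+a}\psi-\int_{-R}^{-R+a}\psi\Big)=\nu a .$$
This also proves integrability in $s$.

In each case, (9) therefore satisfies Assumption 2. The integrand in (4) is non-negative. Restrict it to the interval of length $\tau$ from Assumption 3, during which the phase makes one full turn. The integral is then at least $c\tau(\bar h(a)-\bar h(b))\ge c\tau\nu(a-b)$. ∎

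A constant $h$ transmits nothing, so Theorem 3 covers every non-decreasing nonlinearity for which the problem is solvable.

**Remark 3 (bounded dither).** The dithers (D1) and (D2) are bounded, but (D3) is not. Under (2), a bounded dither suffices for any bounded set of initial states. Take $\tilde h(s,a)=2A\,\psi(a+A(2s-1))$, and let $\nu$ be as in (D3). Given $R$, the mean slope $\psi(a+A)-\psi(a-A)$ is at least $\nu/2$ on $[-R,R]$ once $A$ is large.

For the analysis only, add $\frac\nu2\operatorname{sgn}(a)\max(|a|-R,0)$ to $\tilde h$. Then (14) holds with $\beta=c\tau\nu/2$ and with $C$ independent of $R$ and $A$. For large $R$, it keeps all coordinates of $x$ and $y$ in $(-R,R)$. The added term vanishes there, so the two systems have the same solutions.

**Remark 4 (local phases).** On an undirected network, each edge may have its own nonlinearity and its own phase shift. The proof of Theorem 3 applies if, in every window, each cut has an edge whose weight stays at least $c$ for a time $\tau$. Only the two ends of an edge then need to share a phase.

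We finally return to the undithered dynamics of [1]. There, convergence can be exact without being uniformly exponential. We use the condition
$$h(a)-h(b)\ge\kappa\big(a-b-\omega\operatorname{dist}(0,[b,a])\big)\quad\text{for all }a>b,\tag{20}$$
with $\kappa>0$ and $\omega\ge0$. A sector bound $[\kappa,\mathcal K]$ implies (20) with $\omega=\mathcal K/\kappa-1$.

**Theorem 4 (no dither).** *Let $h_{ij}=w_{ij}(t)h$, with bounded measurable WB weights such that every cut has weight at least $c>0$ at all times. Let $h$ be non-decreasing, and let Assumption 1, (3) and (20) hold with*
$$\omega\le\frac\mu{2n\ell},\qquad0<\eta\le\frac{c\kappa\mu}{3n^3\ell L}.$$
*Then every solution satisfies $y\to0$ and $x\to x^\infty$, where $\sum_i\nabla f_i(x_i^\infty)=0$. In each coordinate, $h$ is constant on the open interval between the smallest and the largest of the $x_i^\infty$. If $h$ is strictly increasing, every $x_i^\infty$ is the minimizer of $F$.*

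*Proof.* Consider one coordinate $v\in\mathbb R^n$ of $x$ or $y$. Summing (13) over $k$ shows that its contribution to $D$ is at least
$$2c\,(h(a)-h(b))\quad\text{whenever }\min_iv_i<b<a<\max_iv_i.\tag{21}$$
By (20), this contribution is at least $2c\kappa(\operatorname{osc}v-\omega|\bar v|)$. With (1), we get
$$D_y\ge\tfrac{8c\kappa}{n^2}Y-2c\kappa\omega\sqrt p\,\|\bar y\| .$$
Write $\dot x_i=-\eta\bar y+r_i$, so that $\sum_i\|r_i\|\le D_x+\eta Y$. Lemma 1, condition (3) and the identity $\dot{\bar y}=\frac1n\sum_i\nabla^2f_i(x_i)\dot x_i$ give
$$\begin{aligned}\dot X&\le-D_x+\eta Y,\\\dot Y&\le-D_y+n\ell\,(D_x+\eta Y+n\eta\|\bar y\|),\\\tfrac d{dt}\|\bar y\|&\le-\eta\mu\|\bar y\|+\tfrac Ln(D_x+\eta Y).\end{aligned}$$
Define
$$A_1=\frac{2c\kappa\omega\sqrt p+2n^2\ell\eta}{\eta\mu},\qquad A_2=n\ell+\frac{A_1L}n,\qquad\Psi=Y+A_1\|\bar y\|+2A_2X .$$
Then
$$\dot\Psi\le-\big(\tfrac{8c\kappa}{n^2}-3A_2\eta\big)Y-n^2\ell\eta\|\bar y\|-A_2D_x .$$
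The hypotheses give
$$A_2\eta\le\frac{2c\kappa\omega\ell}{n\mu}+\frac{3n\ell L\eta}\mu\le\frac{2c\kappa}{n^2}.$$
So $Y$, $\|\bar y\|$ and $D_x$ are integrable on $[t_0,\infty)$. Hence $\dot x$ is integrable and $x$ converges.

By (6), $\bar y$ converges to $\frac1n\sum_i\nabla f_i(x_i^\infty)$, which is zero by integrability. Also $Y\to0$, because $Y$ is integrable and $\dot Y$ has an integrable upper bound. If $h$ were non-constant on one of the stated intervals, (21) would keep $D_x$ above a positive constant for large $t$, a contradiction. For strictly increasing $h$, these intervals are therefore empty, and the common limit is the unique stationary point of $F$. ∎

**Corollary 1.** *Let the weights be as in Theorem 4. Let $h$ be non-decreasing and sector-bounded, and suppose that $h(a)/a$ has limits as $a\to0^\pm$ and $a\to\pm\infty$. Then the undithered dynamics converges exactly on every problem satisfying Assumption 1 and (3), for all sufficiently small $\eta$, if and only if $h$ is strictly increasing.*

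*Proof.* Necessity follows from the equilibrium in Section 3. For sufficiency, we verify (20) for any given $\omega>0$, with some $\kappa>0$.

If $b\le0\le a$, use the lower sector bound. If $0<b<a\le(1+\omega)b$, the right side of (20) is non-positive. If $a>(1+\omega)b>0$, it suffices to show that
$$\inf_{a>0}\frac{h(a)-h(a/(1+\omega))}a>0 .$$
This ratio has positive limits at $0$ and at $\infty$. By strict monotonicity, it is bounded away from zero near each $a>0$. So the infimum is positive. Negative arguments are treated in the same way, and Theorem 4 applies. ∎

## 5 Examples

### 5.1 Logarithmic Quantization

The non-optimal equilibrium of Section 3 is not removed by random initialization. For the costs (7), start with $x(0)$ near $m$ and $z(0)=0$. While $x\in I^n$, we have $\dot x=-\eta y$, and Lemma 2 gives $\|y(t)\|_1\le e^{-\eta t}\|x(0)-m\|_1$. Hence $\|x(t)-m\|_1\le2\|x(0)-m\|_1$ for all $t$. Convergence thus fails on an open set of initial states.

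Theorem 4 bounds the error. For (8), take $\kappa=e^{-\rho/2}$ and $\omega=e^\rho-1$, and suppose that its hypotheses hold. In each coordinate, the limits coincide or lie in one closed cell. So $\|x_i^\infty-\bar x^\infty\|\le\omega\|\bar x^\infty\|$. Strong convexity gives
$$\mu\|\bar x^\infty-x^*\|\le\|\nabla F(\bar x^\infty)\|\le L\omega\|\bar x^\infty\| .$$
Since $L\omega/\mu\le\frac14$, we obtain
$$\|x_i^\infty-x^*\|\le3(e^\rho-1)\,\frac L\mu\,\|x^*\| .$$
With (D1), the error is zero for every $\rho$. At the level $\rho=1/256$ used in [1], the transmit gain has to vary by less than $0.4\%$.

### 5.2 A Non-Convex Problem

The non-convex test problem of [1] has $F(x)=2x^2+3\sin^2x$. Since $F''(\pi/2)=-2$, it violates the Hessian assumption of that paper. However, $F'(x)/x\ge4-6/\pi>2$ and $F(x)\le5x^2$, so (2) holds with $\mu=2/5$. Theorem 3 gives exact exponential convergence for this problem and all its translates, even for the one-bit link $h=\operatorname{sgn}$.

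### 5.3 The Step-Rate on a Directed Cycle

The factor $n^{-3}$ in $\bar\eta$ is already necessary for ideal links. Take a directed cycle with $n\ge5$, unit weights, $h(a)=a$ and $f_i(x)=\frac L2x^2$. This network is $(T,T)$-resolving for every $T$, so Theorem 1 admits every $\eta<1/(4n^3L)$.

Let $\epsilon=\eta L$, and consider the Laplacian eigenvalue $\zeta=1-e^{-2\pi\mathrm i/n}=\alpha+\mathrm i\gamma$. Its Fourier mode has characteristic equation $(s+\zeta)^2+\epsilon s=0$, with roots
$$s=-\zeta-\epsilon/2\pm\sqrt{\epsilon\zeta+\epsilon^2/4}.$$
For $r>0$, we have $|\operatorname{Re}\sqrt w|>r$ exactly when $(\operatorname{Im}w)^2>4r^2(r^2-\operatorname{Re}w)$. Taking $r=\alpha+\epsilon/2$ shows that the mode is unstable when
$$\eta L>\frac{2\alpha^2}{\gamma-\alpha}\sim\frac{4\pi^3}{n^3}.$$

## 6 Conclusions

### 6.1 Concluding Remarks

Over balanced networks with monotone links, continuous-time GT converges uniformly and exponentially on PL problems exactly when the cut condition (4) holds. Sector bounds do not ensure this condition. A common dither does, for every non-constant, non-decreasing nonlinearity, and it needs no stored copy of any neighbor's state.

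### 6.2 Future Directions

We have not treated unbalanced networks, non-monotone links, phase mismatch between the ends of a link, or sampled implementations. We also do not know whether the factor $\sqrt p$ in Theorem 1 is necessary, or how far the restriction on $\omega$ in Theorem 4 can be relaxed.
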